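# Doubly Robust Testing with Two Generators: Among Continuous Features of a Bounded Response, Only Mean Embeddings Allow It

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Huang, Yang and Shao test whether $X$ and $Y$ are independent given $Z$ using generators for $X\mid Z$ and $Y\mid Z$. Their test behaves like its oracle version when the two generator errors decay as $n^{-\alpha_1}$ and $n^{-\alpha_2}$ with $\alpha_1+\alpha_2>1/2$. We determine how far this extends to the weaker hypothesis that a chosen feature of $P_{Y|X,Z}$ does not depend on $X$. We consider all weakly continuous features of a compactly supported response, and require the level to hold uniformly given the error bounds.

A doubly robust test exists exactly when the feature has the level sets of a kernel mean embedding. With two exact generators, a consistent test exists exactly when the level sets are convex. For every feature between these two classes, an error $\epsilon$ in the generator for $Y$ hides an alternative at distance at least $c\epsilon$ from the null laws with the same marginals. This holds for every test and every sample size, even when the generator for $X$ is exact. The distance is total variation in general, and can be taken to be maximum mean discrepancy for finite-dimensional features. Matching the oracle for such a feature therefore requires $\alpha_2\ge 1/2$, however large $\alpha_1$ is. Expectiles of a bounded count show that the order $\epsilon$ is sharp.

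*Keywords:* Conditional Generator; Convex Level Sets; Double Robustness; Kernel Mean Embedding; Lower Bound.

## 1 Introduction

A predictor $X$ can affect the distribution of a response $Y$ while leaving a feature of interest unchanged. The feature may be a mean, a variance, a ratio of means or a measure of tail risk. Given a feature $T$ and covariates $Z$, one then wants to test
$$
H_0^T:\quad T(P_{Y|X,Z})\ \text{does not depend on } X .
$$
When $T$ is the identity map, this is conditional independence (CI).

For CI, Zhang et al. (2024) need only approximate samplers from $P_{X|Z}$ and $P_{Y|Z}$. The two errors enter the bias of their statistic through a product, so one accurate generator compensates for a poor second one. They close by asking for extensions to weaker hypotheses, such as mean or quantile independence. We identify all continuous features of a bounded response for which such an extension is possible, and bound the loss for all the others.

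### 1.1 Related literature

Shah and Peters (2020) proved that CI cannot be tested with uniform level without further information. Sutherland (2026) studies the pointwise version of this question. Knowledge of $P_{X|Z}$ restores testability (Candès et al., 2018). The effect of estimating conditional laws or their embeddings is examined by Berrett et al. (2020), Niu et al. (2024) and He et al. (2025). The generator approach has been extended to conditional mean independence (Zhang et al., 2025) and to random objects (Zhang, Yang and Shao, 2026). Both extensions concern features that are linear in the law of the response.

In estimation, double robustness has been tied to affine moment conditions (Chernozhukov et al., 2022) and to the mixed bias property (Rotnitzky et al., 2021). Escanciano and Gazzei (2026) study it for functionals of conditional distributions. Our lower bounds follow the structure-agnostic formulation of Balakrishnan et al. (2023), in which only error bounds for the nuisance estimates are assumed.

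The closest general lower bounds that we know are those of Jin and Syrgkanis (2025). They supply estimates of a generalized regression and of its debiasing weight, and obtain either a product of errors or a product plus a square. Both rates are of second order. Two marginal generators need not determine a debiasing weight, and we find a loss of first order. We also assume no differentiability of the feature.

Several of our tools come from elsewhere. Hiding a mixture in fine cells of a covariate is a standard device; versions appear in Shah and Peters (2020), Barber (2020), and Medarametla and Candès (2021). The failure of a stratum-wise property to survive mixing is known as noncollapsibility (Greenland et al., 1999). Convex level sets are familiar from decision theory (Dekel, 1986) and elicitation (Gneiting, 2011). Lemma 1 below is a special case of the representation theorem of Dubra, Maccheroni and Ok (2004).

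### 1.2 Our contributions

For tests with uniform level, the continuous features of a compactly supported response fall into three classes. Write $\epsilon_1$ and $\epsilon_2$ for the errors of the generators for $X$ and $Y$.

| Level sets of $T$ | What is possible | What is impossible |
|---|---|---|
| Those of a kernel mean embedding | Consistency when $\epsilon_1\epsilon_2\to0$, with $\epsilon_2$ measured in that kernel | |
| Convex, but not of the first kind | Consistency when $\epsilon_2\to0$ | Detecting all alternatives at total variation distance at least $c\epsilon_2$, even if $\epsilon_1=0$ |
| Not all convex | | Detecting all alternatives, even if $\epsilon_1=\epsilon_2=0$ |

The positive statement in the first row uses the statistic of Zhang et al. (2024) with a different kernel for $Y$. Their construction thus already reaches every feature in our class that admits a doubly robust test.

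The main result is the lower bound in the second row, Theorem 3. One might expect some nonlinear features to be partly robust, with a loss such as $\epsilon_1\epsilon_2+\epsilon_2^2$. Theorem 3 rules this out, because a loss of smaller order than $\epsilon_2$ forces the feature to be a mean embedding. A fixed-point argument makes this conclusion available even for infinite-dimensional features.

### 1.3 Organization and notations

Section 2 sets up the problem, Section 3 states the results, Section 4 gives examples and Section 5 concludes. Proofs of the numbered results are in the Appendix.

The response takes values in a compact set $\mathcal Y\subset\mathbb R^{d_Y}$, while $X\in\mathbb R^{d_X}$ and $Z\in\mathbb R^{d_Z}$. Signed measures on $\mathcal Y$ carry the weak topology induced by $C(\mathcal Y)$. The probability measures form a compact metrizable set $\mathcal P$.

We write $\mu(f)=\int f\,d\mu$, and $\delta_y$ for a point mass. The total variation norm is $\|\mu\|=|\mu|(\mathcal Y)$, and likewise on other spaces. For a kernel $K$ with feature map $\phi$, the maximum mean discrepancy $\mathrm{MMD}_K(p,q)$ is the Hilbert norm of $\int\phi\,d(p-q)$. It is at most $\|p-q\|$ when $K$ is bounded by one. We fix a level $\gamma\in(0,1/2)$.

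## 2 Testing a Feature Using Conditional Generators

### 2.1 Features and mean embeddings

The following assumption is in force throughout.

**Assumption 1.** The feature $T$ is a continuous map from $\mathcal P$ to a metric space. The kernels $K_X,K_Y,K_Z$ are Gaussian or Laplacian, with feature maps $\phi_X,\phi_Y,\phi_Z$.

These kernels are positive and equal to one on the diagonal. They and their tensor products embed finite signed measures injectively.

Write $p\sim q$ if $T(p)=T(q)$. A law $P$ of $(X,Y,Z)$ is *null* if, for $P_Z$-almost every $z$, the map $x\mapsto T(P_{Y|X=x,Z=z})$ is $P_{X|Z=z}$-almost surely constant. Otherwise $P$ is an *alternative*. The testing problem depends on $T$ only through $\sim$.

**Definition 1.** The feature $T$ is a *mean embedding* if there is a continuous positive semidefinite kernel $K_T$ on $\mathcal Y$, bounded by one, such that $p\sim q$ if and only if $\mathrm{MMD}_{K_T}(p,q)=0$.

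The kernel $K_T$ need not be characteristic. A linear kernel gives mean independence, and a characteristic kernel gives CI.

**Lemma 1.** *The feature $T$ is a mean embedding if and only if*
$$
p\sim q\quad\Longrightarrow\quad ap+(1-a)r\sim aq+(1-a)r\qquad\text{for all } r\in\mathcal P,\ a\in(0,1). \tag{1}
$$

### 2.2 Generator errors and a population-level measure

A pair of generators is a pair of fixed conditional laws $\widehat P_{X|Z}$ and $\widehat P_{Y|Z}$, the second supported on $\mathcal Y$. They have errors $(\epsilon_1,\epsilon_2)$ at $P$ if
$$
\mathbb E\,\mathrm{MMD}^2_{K_X}(P_{X|Z},\widehat P_{X|Z})\le\epsilon_1^2,\qquad
\mathbb E\,\mathrm{MMD}^2_{K_Y}(P_{Y|Z},\widehat P_{Y|Z})\le\epsilon_2^2. \tag{2}
$$
This is the error metric in Assumption 2 of Zhang et al. (2024) for bounded kernels.

A test is a $[0,1]$-valued function $\varphi$ of $n$ independent observations. It may depend in any way on the generators and the error bounds. It is *valid* if $\mathbb E_Q\varphi\le\gamma$ for every null law $Q$ satisfying (2). Statements about power refer to alternatives that also satisfy (2).

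For the lower bounds a much smaller null class suffices:
$$
\mathcal N_\epsilon(P)=\big\{Q\text{ null}:\ Q_{XZ}=P_{XZ},\ \ \|Q_{Y|Z}-P_{Y|Z}\|\le\epsilon\ \text{ almost surely}\big\}.
$$

**Definition 2.** An alternative $P$ is *$\epsilon$-hidden* if, for every $n$ and every test $\varphi$,
$$
\mathbb E_P\varphi\le\sup_{Q\in\mathcal N_\epsilon(P)}\mathbb E_Q\varphi .
$$

Suppose the generators are exact at $P$. Then they have errors $(0,\epsilon)$ at each member of $\mathcal N_\epsilon(P)$, for any kernels bounded by one. If $P$ is $\epsilon$-hidden, every test valid for these errors has power at most $\gamma$ at $P$. This includes tests designed specifically for $P$.

We measure departure from the null by
$$
\Delta_{\rm TV}(P)=\inf_{Q\in\mathcal N_0(P)}\|P-Q\|,\qquad
\Delta_{\rm MMD}(P)=\inf_{Q\in\mathcal N_0(P)}\mathrm{MMD}_{K_X\otimes K_Y\otimes K_Z}(P,Q).
$$
These satisfy $\Delta_{\rm MMD}\le\Delta_{\rm TV}$. When $T$ is the identity, $\mathcal N_0(P)$ has a single element, and $\Delta_{\rm MMD}^2$ is the MMDCI measure of Zhang et al. (2024).

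### 2.3 Constructing hidden alternatives

In our constructions $X\in\{-1,1\}$, and $Z$ is uniform on $[0,1]$ and independent of $(X,Y)$. We call such laws *homogeneous*. Constant coordinates can be appended to $X$ and $Z$ to reach any dimension.

**Lemma 2.** *Let $Q_1,Q_2$ be homogeneous null laws with the same $X$-marginal, and let $P=aQ_1+(1-a)Q_2$ with $a\in(0,1)$. If the $Y$-marginals of $Q_1$ and $Q_2$ are within $\epsilon$ of $P_Y$ in total variation, then $P$ is null or $\epsilon$-hidden.*

When $m\pm v\in\mathcal P$, let $P[m,v]$ be the homogeneous law in which $X$ is a fair sign and $Y$ given $X$ has law $m+Xv$. It is null exactly when $v$ belongs to
$$
S_m=\{v:\ m\pm v\in\mathcal P,\ \ m+v\sim m-v\}.
$$

**Lemma 3.** *Suppose that $T$ has convex level sets.*

1. *The set $S_m$ is convex, compact and contains $0$. Each $v\in S_m$ satisfies $m\pm v\sim m$.*
2. *$\Delta_{\rm TV}(P[m,v])=\min_{v'\in S_m}\|v-v'\|$.*
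3. *Let $v\in S_m$, and let $m'\in\mathcal P$ satisfy $m'\ge m/2$ and $\|m'-m\|\le\epsilon$. Then $P[m',v/2]$ is null or $\epsilon$-hidden.*

## 3 Theoretical Properties

### 3.1 Which features can be tested

The first theorem characterizes double robustness.

**Theorem 1.** *Under Assumption 1, the following are equivalent.*

*(a) $T$ is a mean embedding.*

*(b) With $K_Y$ in (2) replaced by some continuous kernel bounded by one, there are tests that are valid for all $n,\epsilon_1,\epsilon_2$, and whose power at every fixed alternative tends to one when $n\to\infty$ and $\epsilon_1\epsilon_2\to0$.*

*(c) For some $\epsilon>0$, no alternative is $\epsilon$-hidden.*

Condition (c) asks for very little. The law of $(X,Z)$ is known, the generator for $Y$ is uniformly accurate in total variation, and both the test and the sample size may depend on the alternative.

The second theorem characterizes the features that an oracle can test.

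**Theorem 2.** *Under Assumption 1, the following are equivalent.*

*(a) $T$ has convex level sets.*

*(b) There are tests that use only the generator for $Y$, are valid for all $n$ and $\epsilon_2$, and whose power at every fixed alternative tends to one when $n\to\infty$ and $\epsilon_2\to0$.*

*(c) No alternative is $0$-hidden.*

The tests in both theorems access the generators only by sampling.

### 3.2 Power under local alternatives

Now consider a feature covered by Theorem 2 but not by Theorem 1. Every fixed alternative is detected once $\epsilon_2$ is small enough and $n$ is large enough. The next theorem limits how fast the undetectable region can shrink.

**Theorem 3.** *Suppose Assumption 1 holds, and $T$ has convex level sets but is not a mean embedding. There are $c,\epsilon_0>0$ such that the following hold for every $\epsilon\in(0,\epsilon_0]$.*

*(a) Some $\epsilon$-hidden alternative $P[m,v]$ has $\Delta_{\rm TV}\ge c\epsilon$.*

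*(b) If $\mathcal Y$ is finite or $T$ takes values in $\mathbb R^k$, some $\epsilon$-hidden alternative $P[m,v]$ has $\Delta_{\rm MMD}\ge c\epsilon$.*

*The constants depend only on $T$ and, in (b), on the kernels.*

**Corollary 1.** *Let $T$ be as in Theorem 3, and let $\epsilon_n\to0$ with $\sqrt n\,\epsilon_n\to\infty$. There are alternatives $P_n$, with generators exact at $P_n$, such that:*

1. *some tests valid for errors $(0,0)$, chosen with knowledge of $P_n$, have power tending to one at $P_n$;*
2. *every test valid for errors $(0,\epsilon_n)$, even if chosen with knowledge of $P_n$, has power at most $\gamma$ at $P_n$.*

In terms of the exponents in Zhang et al. (2024), oracle power for such a feature requires $\alpha_2\ge1/2$ regardless of $\alpha_1$. The generator for $Y$ must reach the parametric rate on its own.

**Remark 1.** Definition 2 bounds power by size at every $n$. The lower bounds therefore also apply to tests whose level is uniform only asymptotically. They do not address pointwise asymptotic level.

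To show that Theorem 3 is sharp, let
$$
w_t(y)=\tau(y-t)_+-(1-\tau)(t-y)_+ . \tag{3}
$$
The $\tau$-expectile of $p$ is the unique root $t$ of $p(w_t)=0$.

**Theorem 4.** *Let $\mathcal Y=\{0,1,\dots,L\}$ with $L\ge2$, and let $T$ be the $\tau$-expectile with $\tau\in(0,1)\setminus\{1/2\}$. Then $T$ satisfies the hypotheses of Theorem 3. There is a constant $C=C(L,\tau,\gamma,K_Y)$ such that, whenever*
$$
\Delta_{\rm TV}(P)\ge C(\epsilon_2+n^{-1/2}),
$$
*some valid test has power at least $1-\gamma$ at $P$. The test depends on $P$ and uses only the generator for $Y$.*

Letting $n\to\infty$ shows that every $\epsilon$-hidden alternative has $\Delta_{\rm TV}\le C\epsilon$. For these expectiles, the largest hidden departure is therefore of exact order $\epsilon$, in both total variation and MMD.

## 4 Examples

### 4.1 Measures of spread

Suppose $\mathcal Y\subset\mathbb R$ has at least two points. All point masses have variance zero, and their nontrivial mixtures do not. The variance thus has a nonconvex level set. By Theorem 2, some effects of $X$ on $\mathrm{Var}(Y\mid X,Z)$ cannot be detected even with two exact generators. The same holds for any continuous measure of spread that vanishes exactly on point masses.

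The pair consisting of the mean and the variance is a mean embedding, because it is equivalent to the first two moments. The joint hypothesis therefore has a doubly robust test.

### 4.2 Roots of estimating equations

Let $T$ be continuous, with $T(p)$ the unique root of $p(w_t)=0$ for some family $w_t\in C(\mathcal Y)$. Its level sets are convex. Suppose that for some $t,t'$ the functions $w_t$ and $w_{t'}$ each take both signs, and that $1,w_t,w_{t'}$ are linearly independent. Then $T$ is not a mean embedding.

To see this, choose a signed measure $v$ with $v(1)=v(w_t)=0\ne v(w_{t'})$. Since $w_t$ takes both signs, some $m\in\mathcal P$ with $m(w_t)=0$ dominates a positive multiple of $|v|$. Choose $m'$ for $t'$ in the same way. For small $\lambda>0$ we have $m\sim m+\lambda v$ but $m'\not\sim m'+\lambda v$. For a mean embedding, equivalence depends only on the difference of the two laws.

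One example is the $\tau$-quantile of $Y+\xi$, where $Y\in[0,1]$ and $\xi$ is an independent standard normal variable. Here $w_t(y)=\Phi(t-y)-\tau$. Linear independence holds because the ratio of the derivatives of $w_t$ and $w_{t'}$ is not constant.

Adding $\xi$ to the response contracts total variation, and turns this feature into the ordinary quantile of the new response. Any test on the noisy data is a randomized test on the original data. Ordinary quantile independence for a real response thus also has $\epsilon$-hidden alternatives for every $\epsilon>0$.

### 4.3 A fixed direction of hidden alternatives

Take the expectile (3) on $\{0,1,2\}$ with $\tau\ne1/2$. For $t\in(0,1)$,
$$
w_t(1)-w_t(0)=g_t:=\tau+(1-2\tau)t,\qquad w_t(2)-w_t(1)=\tau. \tag{4}
$$
Put $v_t=\tau(\delta_0-\delta_1)+g_t(\delta_2-\delta_1)$. Then $v_t(w_s)=\tau(1-2\tau)(t-s)$ for $s\in(0,1)$.

Fix $m$ of full support with $T(m)=t_0\in(0,1)$, and let $\lambda=\min_y m(\{y\})/8$. The laws $P[m,\lambda v_t]$ move linearly in $t$ with both marginals fixed. They are null only at $t=t_0$.

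Now let $m_t=m-\tau^{-1}m(w_t)(\delta_2-\delta_1)$. For $t$ near $t_0$ we have $m/2\le m_t\le2m$, $T(m_t)=t$ and $2\lambda v_t\in S_{m_t}$. Also $\|m_t-m\|\le2|t-t_0|/\tau$. By Lemma 3, $P[m,\lambda v_t]$ is $\epsilon$-hidden for all such $t$ with $0<|t-t_0|\le\tau\epsilon/2$.

## 5 Conclusion

Among continuous features of a bounded response, the product of the two generator errors governs uniformly valid testing only for mean embeddings. Every other feature either has undetectable alternatives even with exact generators, or pays at least the full error of the generator for $Y$ in total variation. Avoiding this loss requires further information, such as smoothness in $Z$ or a model of $P_{Y|X,Z}$. We do not know whether Theorem 3(b) extends to all infinite-dimensional features.

## Appendix: Proofs

### A.1 Proof of Lemma 1

A mean embedding satisfies (1) by linearity. For the converse we use the following theorem of Dubra, Maccheroni and Ok (2004).

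> Let $\succsim$ be a reflexive and transitive relation on the probability measures on a compact metric space. Suppose its graph is weakly closed, and $p\succsim q$ implies $ap+(1-a)r\succsim aq+(1-a)r$ for all $r$ and $a\in(0,1)$. Then there is a set $\mathcal U$ of continuous functions such that $p\succsim q$ if and only if $p(u)\ge q(u)$ for all $u\in\mathcal U$.

Apply this to $\sim$. By symmetry, $p\sim q$ if and only if $p(u)=q(u)$ for all $u\in\mathcal U$. Choose a countable dense subset $\{u_j\}$ of $\mathcal U$, and take
$$
K_T(y,y')=\sum_{j\ge1}2^{-j}\,\frac{u_j(y)u_j(y')}{1+\|u_j\|_\infty^2}. \qquad\square
$$

### A.2 Proofs of Lemmas 2 and 3

*Lemma 2.* Divide $[0,1]$ into $N$ equal intervals. Independently label each interval $1$ with probability $a$, and $2$ otherwise. Given the labels $\sigma$, define $Q^\sigma$ by drawing $Z$ uniformly and then drawing $(X,Y)$ as under $Q_j$, where $j$ is the label of the interval containing $Z$. Every $Q^\sigma$ belongs to $\mathcal N_\epsilon(P)$.

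Condition on $Z_1,\dots,Z_n$, and suppose they lie in distinct intervals. After averaging over $\sigma$, the pairs $(X_i,Y_i)$ are independent with law $P_{XY}$. Two of the $Z_i$ share an interval with probability at most $n^2/(2N)$. Hence
$$
\mathbb E_P\varphi\le\max_\sigma\mathbb E_{Q^\sigma}\varphi+\frac{n^2}{2N}.
$$
Let $N\to\infty$. $\square$

*Lemma 3.* Let $A$ be the level set containing $m$, which is convex and compact. If $m+v\sim m-v$, their midpoint $m$ lies in the same level set. Thus $S_m=(A-m)\cap(m-A)$, which proves part 1.

Let $Q\in\mathcal N_0(P[m,v])$. Given $Z=z$, the two conditional laws of $Y$ average to $m$. They therefore equal $m\pm v_z$, with $v_z\in S_m$ for almost every $z$. It follows that
$$
\|P[m,v]-Q\|=\int_0^1\|v-v_z\|\,dz .
$$
The norm is weakly lower semicontinuous, so $\|v-v'\|$ attains its minimum on $S_m$. Taking $v_z$ equal to a minimizer proves part 2.

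For part 3, observe that $2m'-m\in\mathcal P$ and
$$
P[m',v/2]=\tfrac12P[m,v]+\tfrac12P[2m'-m,0].
$$
Both components are null, and their $Y$-marginals are within $\epsilon$ of $m'$. Apply Lemma 2. $\square$

### A.3 Proof of Theorem 3(a)

Call $T$ *flat* if $v\in S_m$ and $m\pm2v\in\mathcal P$ always imply $2v\in S_m$. If $T$ is not flat, we find hidden alternatives near the edge of a level set. If $T$ is flat, we use flatness to undo the halving in Lemma 3(3), which lets us apply that lemma repeatedly.

**Case 1: $T$ is not flat.** After changing the sign of $v$ if necessary, there are $m$, $v$ and a level set $A$ with
$$
m\pm v\in A,\qquad m\pm2v\in\mathcal P,\qquad m+2v\notin A .
$$
Let $b=\max\{s\in[1,2]:m+sv\in A\}$, so that $b<2$. Put $q=m+bv$ and $h=(2-b)v$. Then $\|h\|\le1$, and
$$
q\in A,\qquad q-2h\in A,\qquad q+h\in\mathcal P,\qquad q+h/4\notin A .
$$
The second statement holds because $q-2h=m+(3b-4)v$ and $-1\le3b-4\le b$.

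Separate $q+h/4$ from the compact convex set $A$. This gives $f\in C(\mathcal Y)$ with $\|f\|_\infty=1$, and a maximizer $\bar p$ of $p(f)$ over $A$, such that
$$
q(f)\le\bar p(f)<q(f)+h(f)/4 .
$$
In particular $h(f)>0$.

For $\epsilon\in(0,1]$, set $m'=(1-\epsilon)\bar p+\epsilon q$ and $m''=m'-\epsilon h$. Both
$$
m''+\epsilon h=m'\qquad\text{and}\qquad m''-\epsilon h=(1-\epsilon)\bar p+\epsilon(q-2h)
$$
lie in $A$, so $\epsilon h\in S_{m''}$. Moreover $\|m'-m''\|\le\epsilon$, and $2m'-m''=(1-\epsilon)\bar p+\epsilon(q+h)\ge0$. By Lemma 3(3), $P[m',\epsilon h/2]$ is null or $\epsilon$-hidden.

Every $v'\in S_{m'}$ satisfies $m'+v'\in A$. Therefore
$$
v'(f)\le\bar p(f)-m'(f)=\epsilon\{\bar p(f)-q(f)\}\le\epsilon h(f)/4 .
$$
Lemma 3(2) now gives $\Delta_{\rm TV}(P[m',\epsilon h/2])\ge\epsilon h(f)/4>0$. The law is thus not null, and the claim holds with $c=h(f)/4$.

**Case 2: $T$ is flat.** By Lemma 1 there are $p\sim q$, $r\in\mathcal P$ and $a\in(0,1)$ such that
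$$
p^*=ap+(1-a)r\quad\text{and}\quad q^*=aq+(1-a)r
$$
are not equivalent. By continuity of $T$, there is $\eta\in(0,1)$ such that
$$
p'\not\sim q'\quad\text{whenever } p',q'\in\mathcal P,\ \ \|p'-p^*\|\le3\eta,\ \ \|q'-q^*\|\le3\eta. \tag{5}
$$
Fix $\epsilon\in(0,\eta]$ and put $s=\epsilon/2$. Suppose, for a contradiction, that
$$
\text{every $\epsilon$-hidden law } P[m,v] \text{ has } \Delta_{\rm TV}\le s\eta/2. \tag{6}
$$

*Claim.* For any $p'\sim q'$ there are $\mu_+,\mu_-\in\mathcal P$ with
$$
(1-s)p'+s\{(1-\eta)r+\eta\mu_+\}\ \sim\ (1-s)q'+s\{(1-\eta)r+\eta\mu_-\}. \tag{7}
$$

The plan is to move the midpoint of the pair towards $r$, halve the difference, correct it using (6), and double it again. Doubling the correction could create negative mass. We therefore reserve a component $\mu$ of the new midpoint to absorb it. The correction itself depends on $\mu$, so we choose $\mu$ as a fixed point.

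Let $m=(p'+q')/2$ and $v=(1-s)(p'-q')/2$. By Lemma 3(1), $v\in S_m$. For $\mu\in\mathcal P$ define
$$
m_\mu=(1-s)m+s(1-\eta)r+s\eta\mu ,
$$
$$
\Gamma(\mu)=\Big\{\nu\in\mathcal P:\ \tfrac12(v+s\eta e)\in S_{m_\mu}\ \text{ for some signed measure $e$ with } -\nu\le e\le\nu\Big\}.
$$
The correspondence $\Gamma$ has three properties.

- *Its values are nonempty.* We have $m_\mu\ge m/2$ and $\|m_\mu-m\|\le2s=\epsilon$. By Lemma 3 and (6), some point of $S_{m_\mu}$ is within $s\eta/2$ of $v/2$. Write it as $(v+s\eta e)/2$ with $\|e\|\le1$. Then $|e|+(1-\|e\|)r\in\Gamma(\mu)$.
- *Its values are convex.* This follows from the convexity of $S_{m_\mu}$.
- *Its graph is closed.* Let $\mu_j\to\mu$ and $\nu_j\to\nu$, where $\nu_j\in\Gamma(\mu_j)$ with corresponding measures $e_j$. Since $\|e_j\|\le1$, a subsequence converges weakly to some $e$, and $-\nu\le e\le\nu$. The equivalent probability measures $m_{\mu_j}\pm(v+s\eta e_j)/2$ converge along this subsequence. Their limits are equivalent by continuity of $T$, so $\nu\in\Gamma(\mu)$.

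By the theorem of Fan (1952) and Glicksberg (1952), a correspondence with these three properties, from a nonempty compact convex subset of a Hausdorff locally convex space to itself, has a fixed point. Take $\mu\in\Gamma(\mu)$, with corresponding measure $e$.

Both $v$ and the elements of $S_{m_\mu}$ have total mass zero, so $e$ does too. Thus $\mu_\pm=\mu\pm e$ belong to $\mathcal P$. The measures $m_\mu\pm(v+s\eta e)$ are exactly the two sides of (7), and in particular they belong to $\mathcal P$. Flatness gives $v+s\eta e\in S_{m_\mu}$, which proves the claim.

Starting from $(p_0,q_0)=(p,q)$, apply (7) repeatedly to obtain pairs $p_j\sim q_j$. Let $a_j=(1-s)^j$ and $D_j=\|p_j-a_jp-(1-a_j)r\|$. Then
$$
D_0=0,\qquad D_{j+1}\le(1-s)D_j+2s\eta ,
$$
so $D_j\le2\eta$ for all $j$. The sequence $a_j$ decreases from $1$ to $0$ in steps of at most $s$, so $|a_j-a|\le s$ for some $j$. For this $j$,
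$$
\|p_j-p^*\|\le2\eta+2s\le3\eta ,
$$
and likewise $\|q_j-q^*\|\le3\eta$. This contradicts (5). Hence (6) fails, and the theorem holds with $c=\eta/4$ and $\epsilon_0=\eta$. $\square$

### A.4 Proof of Theorem 3(b)

We first reduce to a finite response space. Let $\mathcal P(F)$ denote the laws supported on $F$.

**Lemma 4.** *Let $T:\mathcal P\to\mathbb R^k$ be continuous. If its restriction to $\mathcal P(F)$ is a mean embedding for every finite $F\subset\mathcal Y$, then $T$ is a mean embedding.*

*Proof. Step 1: finitely many moments determine $T$ on finitely supported laws.* Let $M_F$ be the space of signed measures on $F$ with total mass zero. By hypothesis there is a subspace $V_F\subset M_F$ such that, on $\mathcal P(F)$, $p\sim q$ if and only if $p-q\in V_F$.

Every element of $M_F$ is a multiple of a difference of two laws on $F$. Hence $V_F=V_{F'}\cap M_F$ when $F\subset F'$. It follows that $V=\bigcup_FV_F$ is a subspace of $M=\bigcup_FM_F$, with $V\cap M_F=V_F$.

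Fix $y_0\in\mathcal Y$, and let $u(y)$ be the class of $\delta_y-\delta_{y_0}$ in $M/V$. These vectors span $M/V$, and
$$
p\sim q\iff p(u)=q(u)\qquad\text{for finitely supported } p,q. \tag{8}
$$
If $u(y_1),\dots,u(y_j)$ are linearly independent, then $T$ is continuous and injective on the $j$-dimensional simplex $\mathcal P(\{y_0,\dots,y_j\})$. Invariance of domain gives $j\le k$. We can therefore choose $F_0=\{y_0,\dots,y_j\}$ so that $u(y_1),\dots,u(y_j)$ is a basis, and identify $M/V$ with $\mathbb R^j$.

*Step 2: $u$ is continuous.* Let $m_0$ be uniform on $F_0$. Then $m_0(u)$ is an interior point of $\Sigma=\{p(u):p\in\mathcal P(F_0)\}$. Suppose that $y^{(l)}\to y$ while $|u(y^{(l)})-u(y)|\ge b>0$. For $\rho\in(0,1)$ put
$$
s_l=\frac{\rho b}{|u(y^{(l)})-u(y)|}\le\rho,\qquad p_l=(1-s_l)m_0+s_l\delta_{y^{(l)}} .
$$
The point $p_l(u)$ is within $\rho\{b+|u(y)-m_0(u)|\}$ of $m_0(u)$. Fix $\rho$ so small that all these points lie in $\Sigma$. Choose $q_l\in\mathcal P(F_0)$ with $q_l(u)=p_l(u)$, so that $q_l\sim p_l$.

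Along a subsequence, $s_l\to s$, $q_l\to q\in\mathcal P(F_0)$ and $p_l\to p=(1-s)m_0+s\delta_y$. Continuity of $T$ gives $p\sim q$. On the other hand,
$$
|q(u)-p(u)|=\lim_l s_l\,|u(y^{(l)})-u(y)|=\rho b>0 .
$$
This contradicts (8).

*Step 3: (8) holds on all of $\mathcal P$.* Given $p\in\mathcal P$, partition $\mathcal Y$ into finitely many Borel cells of diameter at most $1/l$. On each cell $B$ of positive mass, the $p$-average of $u$ lies in the convex hull of the compact set $u(\overline B)$. We can thus replace $p$ on $B$ by a finitely supported measure on $\overline B$ with the same mass and the same integral of $u$.

This yields finitely supported laws $p_l\to p$ with $p_l(u)=p(u)$. They are mutually equivalent by (8), and so are equivalent to $p$ by continuity. Hence (8) extends to all laws. A positive multiple of $\langle u(y),u(y')\rangle$ is the required kernel. $\square$

Under either hypothesis of (b), there is now a finite set $F$ on which $T$ is not a mean embedding. Apply part (a) to this restriction. We obtain an $\epsilon$-hidden law $P=P[m,v]$, with $m\in\mathcal P(F)$, such that $\|v-v'\|\ge c\epsilon$ for all $v'\in S_m$. Here $S_m\subset M_F$, since its elements satisfy $|v'|\le m$.

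Let $Q\in\mathcal N_0(P)$, with conditional laws $m\pm v_z$ as in the proof of Lemma 3. The embedding of $P-Q$ is
$$
\tfrac12\{\phi_X(1)-\phi_X(-1)\}\otimes\int_0^1(v-v_z)(\phi_Y)\otimes\phi_Z(z)\,dz .
$$
Put $W=\int_0^1K_Z(z,0)\,dz>0$ and $\bar v=W^{-1}\int_0^1K_Z(z,0)\,v_z\,dz$. By convexity and compactness, $\bar v\in S_m$. Pairing the last tensor factor with the unit vector $\phi_Z(0)$ gives
$$
\mathrm{MMD}(P,Q)\ge\tfrac W2\,\mathrm{MMD}_{K_X}(\delta_1,\delta_{-1})\,\mathrm{MMD}_{K_Y}(m+v,m+\bar v).
$$
On the finite-dimensional space $M_F$, the norm induced by $K_Y$ is equivalent to total variation. The right side is therefore at least $c'\epsilon$, with $c'>0$ independent of $Q$ and $\epsilon$. $\square$

### A.5 Proof of Theorem 2

*(b) implies (c).* Given an alternative, take generators exact at it and $\epsilon_2=0$. For large $n$ the test has power above $\gamma$, so the alternative is not $0$-hidden.

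*(c) implies (a).* Suppose $p\sim q$, but $T$ is not constant on the segment $p_s=(1-s)p+sq$. By continuity, $p_s\not\sim p_t$ for some $0<s<t<1$. Put $a=t-s$ and $\pi=s/(1-a)\in(0,1)$.

Define two homogeneous null laws with $\Pr(X=1)=\pi$. Under $Q_1$, the response has law $p$ when $X=-1$ and law $q$ when $X=1$. Under $Q_2$, it has law $p_\pi$ independently of $X$. Both $Y$-marginals equal $p_\pi$. The mixture $aQ_1+(1-a)Q_2$ has conditional laws $p_s$ and $p_t$, so it is an alternative. By Lemma 2 it is $0$-hidden.

*(a) implies (b).* We express the null as countably many moment inequalities. For $f\in C(\mathcal Y)$ with $\|f\|_\infty\le1$, and $\rho\ge0$, define
$$
h_f^\rho(m)=\max\{p(f):\ p\sim m' \text{ for some } m'\in\mathcal P \text{ with } \mathrm{MMD}_{K_Y}(m,m')\le\rho\}.
$$
By compactness this is upper semicontinuous in $(m,\rho)$. It is therefore measurable, and decreases to $h_f^0(m)$ as $\rho\downarrow0$.

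Let $f$ range over a countable dense subset of the unit ball of $C(\mathcal Y)$, and let $B$ range over a countable algebra generating the Borel sets of $\mathbb R^{d_X+d_Z}$. Enumerate the pairs as $(f_j,B_j)$, $j\ge1$. Write $m_Z=P_{Y|Z}$ and
$$
\theta_j=\mathbb E\big[\mathbf 1_{B_j}(X,Z)\{f_j(Y)-h^0_{f_j}(m_Z)\}\big].
$$

Under the null, for almost every $z$, the laws $P_{Y|X,Z=z}$ lie almost surely in one closed convex level set. That set contains their average $m_z$, so $\theta_j\le0$ for all $j$.

Under an alternative, $P_{Y|X,Z}$ lies outside the level set of $m_Z$ with positive probability. By separation, some $f$ in the dense set satisfies $P_{Y|X,Z}(f)>h_f^0(m_Z)$ with positive probability. Approximating this event by a set in the algebra gives $\theta_j>0$ for some $j$.

Let $\widehat m_i$ be the empirical law of $n$ draws from the generator for $Y$ at $Z_i$. By (2),
$$
\mathbb E\,\mathrm{MMD}_{K_Y}(\widehat m_i,m_{Z_i})\le\epsilon_2+n^{-1/2}. \tag{9}
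$$
Put $\rho=(\epsilon_2+n^{-1/2})^{1/2}$. By Markov's inequality, with probability at least $1-\rho$,
$$
h_f^0(m_{Z_i})\le h_f^\rho(\widehat m_i)\le h_f^{2\rho}(m_{Z_i}).
$$
Hence the variables $W_{ij}=\mathbf 1_{B_j}(X_i,Z_i)\{f_j(Y_i)-h^\rho_{f_j}(\widehat m_i)\}\in[-2,2]$ satisfy $\mathbb EW_{ij}\le\theta_j+2\rho$. For fixed $P$ and $j$, dominated convergence also gives $\mathbb EW_{ij}\to\theta_j$ as $\rho\to0$.

Reject if, for some $j$,
$$
\frac1n\sum_{i=1}^nW_{ij}>2\rho+\sqrt{\frac{8\log(2^j/\gamma)}{n}} .
$$
By Hoeffding's inequality the level is at most $\sum_j2^{-j}\gamma=\gamma$. At an alternative, any index with $\theta_j>0$ causes rejection with probability tending to one. $\square$

### A.6 Proof of Theorem 1

*(a) implies (b).* We use the product of residuals of Zhang et al. (2024), with one draw per generator and a conservative threshold. Let $\psi$ be the feature map of $K_T$, and measure $\epsilon_2$ with $K_T$. Draw $\widehat X_i$ and $\widehat Y_i$ independently from the generators at $Z_i$, and put
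$$
\xi_i=\{\phi_X(X_i)-\phi_X(\widehat X_i)\}\otimes\{\psi(Y_i)-\psi(\widehat Y_i)\}\otimes\phi_Z(Z_i).
$$
Let $R_X(Z)$ and $R_Y(Z)$ be the true conditional mean embeddings minus those of the generators. Conditioning on $Z$ gives
$$
\mathbb E\xi_i=\Theta(P)+\mathbb E[R_X(Z)\otimes R_Y(Z)\otimes\phi_Z(Z)],
$$
where
$$
\Theta(P)=\mathbb E\big[\phi_X(X)\otimes\{\mathbb E[\psi(Y)\mid X,Z]-\mathbb E[\psi(Y)\mid Z]\}\otimes\phi_Z(Z)\big].
$$
The second term in $\mathbb E\xi_i$ has norm at most $\epsilon_1\epsilon_2$, by the Cauchy–Schwarz inequality.

Pair the middle factor of $\Theta(P)$ with each element of a countable basis, and use the injectivity of the embedding for $K_X\otimes K_Z$. This shows that $\Theta(P)=0$ exactly when the middle factor vanishes almost surely, that is, when $P$ is null.

Each $\xi_i$ has norm at most $4$, so the sample mean has mean squared error at most $16/n$. Reject when its norm exceeds $\epsilon_1\epsilon_2+4/\sqrt{n\gamma}$. Chebyshev's inequality gives both validity and consistency.

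*(b) implies (c).* Given an alternative and $\epsilon>0$, take generators exact at that alternative and error bounds $(0,\epsilon)$. The power eventually exceeds $\gamma$, so the alternative is not $\epsilon$-hidden.

*(c) implies (a).* Suppose $T$ is not a mean embedding. If some level set is not convex, Theorem 2 gives a $0$-hidden alternative. Otherwise Theorem 3 gives an $\epsilon$-hidden alternative for every small $\epsilon$. A hidden alternative remains hidden when $\epsilon$ increases, so (c) fails in both cases. $\square$

### A.7 Proof of Corollary 1

For large $n$, take $P_n=P[m,v]$ from Theorem 3(a) with $\epsilon=\epsilon_n$. Part 2 follows from Definition 2.

For part 1, the compact convex set $S_m+\{e:\|e\|\le c\epsilon_n/2\}$ does not contain $v$. Hence some $f\in C(\mathcal Y)$ with $\|f\|_\infty=1$ satisfies
$$
v(f)\ge\sigma+c\epsilon_n/2,\qquad\text{where }\sigma=\max_{v'\in S_m}v'(f).
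$$
The variable $Xf(Y)$ has mean $v(f)$ under $P_n$. Its mean is at most $\sigma$ under every null law at which both generators are exact. Reject when its sample mean exceeds $\sigma+(n\gamma)^{-1/2}$. By Chebyshev's inequality this test is valid, and its power tends to one because $\sqrt n\,\epsilon_n\to\infty$. $\square$

### A.8 Proof of Theorem 4

Let $\kappa=\min(\tau,1-\tau)$. The function $w_t(y)$ increases in $y$ and decreases in $t$, with absolute slopes in $[\kappa,1]$. Also $|w_t|\le L$ on $\mathcal Y$ for $t\in[0,L]$. Therefore
$$
\kappa\,|T(p)-T(q)|\le|p(w_{T(q)})|=|(p-q)(w_{T(q)})|\le L\|p-q\|. \tag{10}
$$
So $T$ is continuous. For distinct $t,t'\in(0,1)$, (4) shows that $1,w_t,w_{t'}$ are linearly independent. By Section 4.2, $T$ has convex level sets and is not a mean embedding.

Given $P$, write $m_z=P_{Y|Z=z}$ and $b(x,z)=\mathbb E_P[w_{T(m_z)}(Y)\mid X=x,Z=z]$.

*Step 1: $\Delta_{\rm TV}(P)\le2\,\mathbb E_P|b(X,Z)|/\kappa$.* We reach a null law by exchanging responses between values of $X$. Fix $z$ and suppress it from the notation. Let $\Pi$ be the conditional law of $(X,Y)$, and let $w=w_{T(m_z)}$. Subscripts $\pm$ on $b$ and $w$ denote positive and negative parts.

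Since $\Pi_X(b)=0$, we can put $B=\Pi_X(b_+)=\Pi_X(b_-)$. If $B=0$, leave $\Pi$ unchanged. Otherwise define, with $0/0=0$,
$$
\nu_\pm(dx,dy)=\frac{b_\pm(x)}{\mathbb E_\Pi[w_\pm(Y)\mid X=x]}\;w_\pm(y)\,\Pi(dx,dy).
$$
These measures satisfy $\nu_\pm\le w_\pm\Pi$. They have $X$-marginals $b_\pm\Pi_X$ and total mass $B$. Set
$$
\Pi'=\Pi+\frac1B\iint\frac{\delta_{(x,y')}+\delta_{(x',y)}-\delta_{(x,y)}-\delta_{(x',y')}}{w(y)-w(y')}\;\nu_+(dx,dy)\,\nu_-(dx',dy').
$$
In the integral, $w(y)>0>w(y')$. The measure removed on $\{w>0\}$ is thus at most $\nu_+/w\le\Pi$, and the same bound holds on $\{w<0\}$. So $\Pi'$ is a probability measure. Each exchange preserves both marginals. Moreover,
$$
\int_{\mathcal Y} w(y)\,\Pi'(dx,dy)=(b-b_++b_-)(x)\,\Pi_X(dx)=0 .
$$
Hence almost all conditional laws of $Y$ under $\Pi'$ have expectile $T(m_z)$.

Since $y\ge y'+1$ in the integral, the denominator is at least $\kappa$. This gives
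$$
\|\Pi'-\Pi\|\le4B/\kappa=2\,\Pi_X(|b|)/\kappa .
$$
The construction is measurable in $z$, and integrating over $z$ completes the step.

*Step 2: the test.* Take $\widehat m_i$ as in A.5. On the finite set $\mathcal Y$, total variation is at most a constant multiple of MMD. By (9) and (10), under any law satisfying (2),
$$
\mathbb E|T(\widehat m_i)-T(m_{Z_i})|\le\beta:=C_1(\epsilon_2+n^{-1/2}).
$$
Here $m_{Z_i}$ is computed under that law, and $C_1$ depends only on $L$, $\tau$ and $K_Y$.

Keep the function $b$ fixed at the one defined by $P$, and let
$$
W_i=\operatorname{sign}\{b(X_i,Z_i)\}\;w_{T(\widehat m_i)}(Y_i),
$$
so that $|W_i|\le L$. Under a null law, $\mathbb E[w_{T(m_Z)}(Y)\mid X,Z]=0$, and hence $\mathbb EW_i\le\beta$. Under $P$, Step 1 gives
$$
\mathbb EW_i\ge\mathbb E_P|b|-\beta\ge\kappa\,\Delta_{\rm TV}(P)/2-\beta .
$$
Reject when the sample mean of the $W_i$ exceeds $\beta+L/\sqrt{n\gamma}$. By Chebyshev's inequality the test is valid. Its power is at least $1-\gamma$ once $\kappa\Delta_{\rm TV}(P)/2>2\beta+2L/\sqrt{n\gamma}$, which holds for a large enough constant $C$. $\square$

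## References

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics* 14.

Berrett, T. B., Wang, Y., Barber, R. F. and Samworth, R. J. (2020). The conditional permutation test for independence while controlling for confounders. *Journal of the Royal Statistical Society B* 82.

Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *Journal of the Royal Statistical Society B* 80.

Chernozhukov, V., Escanciano, J. C., Ichimura, H., Newey, W. K. and Robins, J. M. (2022). Locally robust semiparametric estimation. *Econometrica* 90.

Dekel, E. (1986). An axiomatic characterization of preferences under uncertainty: weakening the independence axiom. *Journal of Economic Theory* 40.

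Dubra, J., Maccheroni, F. and Ok, E. A. (2004). Expected utility theory without the completeness axiom. *Journal of Economic Theory* 115.

Escanciano, J. C. and Gazzei, G. (2026). Debiasing functionals of conditional distributions. arXiv:2610.38529.

Fan, K. (1952). Fixed-point and minimax theorems in locally convex topological linear spaces. *Proceedings of the National Academy of Sciences* 38.

Glicksberg, I. L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the American Mathematical Society* 3.

Gneiting, T. (2011). Making and evaluating point forecasts. *Journal of the American Statistical Association* 106.

Greenland, S., Robins, J. M. and Pearl, J. (1999). Confounding and collapsibility in causal inference. *Statistical Science* 14.

He, Z., Pogodin, R., Li, Y., Deka, N., Gretton, A. and Sutherland, D. J. (2025). On the hardness of conditional independence testing in practice. arXiv:2512.14000.

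Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

Medarametla, D. and Candès, E. (2021). Distribution-free conditional median inference. arXiv:2102.07967.

Niu, Z., Chakraborty, A., Dukes, O. and Katsevich, E. (2024). Reconciling model-X and doubly robust approaches to conditional independence testing. *Annals of Statistics* 52.

Rotnitzky, A., Smucler, E. and Robins, J. M. (2021). Characterization of parameters with a mixed bias property. *Biometrika* 108.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics* 48.

Sutherland, D. J. (2026). Conditional independence is not (quite) pointwise testable. arXiv:2609.24221.

Zhang, Y., Huang, L., Yang, Y. and Shao, X. (2024). Doubly robust conditional independence testing with generative neural networks. arXiv:2407.17694.

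Zhang, Y., Huang, L., Yang, Y. and Shao, X. (2025). Testing conditional mean independence using generative neural networks. arXiv:2501.17345.

Zhang, Y., Yang, Y. and Shao, X. (2026). Conditional independence testing for random objects via generative models. arXiv:2611.28222.
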